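# On the limits of congestion rents and exit tariffs in network markets with market power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a network operator can earn from scarce capacity if $N$ sellers compete in quantities, anticipate how the market clears, and hold no claim on the congestion rent. Our setting covers the European entry-exit gas market and nodal pricing on arbitrary networks. It allows for pure, mixed, and correlated equilibria, provided that clearing prices exist in equilibrium and after small withholdings. For linear demand with common intercepts, we characterize all possible divisions of the surplus with positive rent. In particular, the rent is at most a fraction $1-\sqrt{2/(N+2)}$ of the gains from trade, and this bound is sharp. We then consider smooth demand that can be split into classes, constant unit costs, and buyers who are all active in the first best. The best design that finances the network from its rent loses welfare of order $N^{-2/3}$, whereas charging the sellers loses $O(N^{-2})$. If capacity is booked before prices are set, the rent also bounds the revenue from exit tariffs. For this timing, a monopolist, and linear demand with common intercepts, we obtain an exact single-level reformulation with exit tariffs.

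**Keywords** Multilevel optimization · Gas markets · Market power · Congestion rent · Network tariffs

**Mathematics Subject Classification** 91B24 · 91B54 · 91A65 · 90C26

## 1 Introduction

We study who can pay for a transport network if the sellers who use it have market power. In the European entry-exit system, the transmission system operator (TSO) offers capacity at the entries and exits of a gas network. Firms book this capacity, trade gas within their bookings, and hand the traded quantities over for transport. The booking payments have to cover the cost of the network. Under nodal pricing, the operator instead earns the difference between what buyers pay and what sellers receive. This congestion rent and the payments for exit capacity have the same source, namely the gap between the buyers' marginal values and the sellers' prices.

With perfect competition and constant returns to scale, the rent of an optimally sized network exactly covers its cost [17]. The multilevel models of the entry-exit system in [4, 13] also assume perfect competition. Grimm et al. [11] introduce a monopolistic seller and derive a single-level reformulation for linear demand with common intercepts. In their model, the seller fixes its prices before the buyers book, and exit capacity is free. They point out that, under market power, it may matter which side pays the network fees. The size of this effect is left open.

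We return to the order of [13], in which all bookings precede trade, and allow for any number $N$ of strategic sellers. Most of our analysis is not tied to the entry-exit system. It applies to every way of managing congestion by clearing prices, as long as such prices exist in equilibrium and after small withholdings. Our results are as follows.

1. For smooth demand, we bound the rent in terms of the sellers' profits and the dispersion of the buyers' marginal values (Theorem 3.1).
2. For linear demand with common intercepts, one inequality describes all combinations of volume, consumer surplus, individual profits, and positive rent that can occur on any network. Each of them already occurs in an entry-exit market with two exits (Theorem 3.2). The rent is at most a fraction $1-\sqrt{2/(N+2)}$ of the gains from trade, which is about 18% under monopoly.
3. Suppose that unit costs are constant, that demand is smooth and can be split into classes, and that all buyers are active in the first best. Then the best network that is financed by its rent loses $\Theta(N^{-2/3})$ in welfare, while a charge on the sellers loses $O(N^{-2})$ (Theorem 5.1). For one market with linear demand and a common intercept, we find the leading constant and the exact number of sellers needed for any trade (Theorem 5.2).
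4. In the entry-exit system, the rent bounds the revenue from exit tariffs. For linear demand with common intercepts and time-independent slopes, positive tariffs at all exits rule out trade for every $N$ (Theorem 4.3). This covers the demand data of all test instances in [11]. For a monopolist and the demand model of [11], we also give a single-level reformulation with exit tariffs (Theorem 4.4).

Three lines of research are close to ours. The first concerns market power in transmission networks. Oren [19] observed in small examples that Cournot generators can capture the congestion rent, and this is the mechanism that we quantify. Stoft [21] and Joskow and Tirole [14] study what changes if firms own transmission rights, and [15] discusses distorted investment signals. If sellers anticipate congestion, pure equilibria can fail to exist even with two nodes [3, 9], and strategic booking causes similar difficulties [12]. Results for general networks therefore often let the operator move simultaneously with the sellers [5, 6]. Work on revenue adequacy, such as [16], bounds the operator's income from below. We are not aware of a sharp upper bound for general networks with anticipating sellers.

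The second line bounds the division of surplus in markets without a network [1, 7]. The goal of describing all attainable divisions is taken from [2, 7]. There, the information or the demand curve varies. Here, the network does.

The third line concerns buyers who sink a cost before prices are set. The resulting unraveling goes back to Diamond [8] and Stiglitz [20], and Theorem 4.3 is a version of it for capacity bookings.

Section 2 introduces the model. The bounds on the rent are proved in Sect. 3 and applied to the four-level model in Sect. 4. Section 5 determines the welfare loss of self-financing networks, and Sect. 6 concludes.

## 2 The four-level model with strategic gas selling firms

We consider entries $V_+$, exits $V_-$, and a finite set $T$ of periods. Each entry is used by one of the sellers $n\in[N]:=\{1,\dots,N\}$. As in [11], the exits are partitioned into price groups $V_i$.

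### 2.1 Levels (i) and (iv): capacities, tariffs, and transport

In level (i), the TSO sets a technical capacity $K_u\ge0$ and a tariff $f_u\ge0$ at every entry and exit. The tariff is the price paid per unit booked, including any auction premium. In level (iv), the TSO transports the injections $h=(h_{u,t})$ and withdrawals $q=(q_{u,t})$.

Let $\mathcal F$ be the set of transportable pairs $(h,q)$ and let $\Phi(h,q)$ be the network cost. The TSO maximizes the gains from trade minus $\Phi$, subject to $(h,q)\in\mathcal F$ and to tariff revenue being equal to $\Phi$. We make no assumption on $\mathcal F$ or $\Phi$, so the nonlinear gas physics of [11] is included.

### 2.2 Levels (ii) and (iii): bookings and nominations

In level (ii), all firms simultaneously book capacities $y_u\in[0,K_u]$. In level (iii), each seller chooses its sales to every price group in every period. It serves them from its booked entries at unit costs $c_u>0$. The price $\pi_{i,t}$ equates the sales to group $i$ with the demand of that group.

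The buyers at an exit $u\in V_i$ are price takers with inverse demand $P_{u,t}$. Their surplus is

$$
\sum_{t\in T}\Big(\int_0^{q_{u,t}}P_{u,t}(s)\,\mathrm ds-\pi_{i,t}q_{u,t}\Big)-f_uy_u,
\qquad 0\le q_{u,t}\le y_u\le K_u. \tag{1}
$$

An *equilibrium of levels (ii) and (iii)* consists of bookings and a possibly random Cournot equilibrium of level (iii), with two properties. First, the booking and the nominations of each exit maximize the expectation of (1) at the equilibrium prices. Second, every change of a seller's bookings is followed by an equilibrium of level (iii) that makes the change unprofitable. If $N=1$, we let the seller choose the prices directly, as in [11].

### 2.3 General congestion management

We now embed level (iii) in a larger class of designs. Let $M$ be a finite set of markets. Market $m$ has a finite set $I_m$ of sales points and a finite set $J_m$ of buyers. We denote the disjoint unions of these sets by $I$ and $J$. Buyer $j$ has inverse demand $P_j$, and we write $P(q):=(P_j(q_j))_{j\in J}$.

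Congestion management is described by a bounded set $Z\subseteq\mathbb R^I_{\ge0}\times\mathbb R^J_{\ge0}$ of admissible sales $g$ and withdrawals $q$. We only require that they are balanced:

$$
\sum_{v\in I_m}g_v=\sum_{j\in J_m}q_j,\qquad m\in M,\ (g,q)\in Z.
$$

A pair $(q,\pi)$ with $\pi\in\mathbb R^I$ *clears* $g$ if $(g,q)\in Z$ and

$$
P(q)\cdot(q'-q)\le\pi\cdot(g'-g)\qquad\text{for all }(g',q')\in Z. \tag{2}
$$

Thus, no admissible change of the transport plan is profitable at the sellers' prices and the buyers' marginal values. There are two main examples.

- *Entry-exit system.* A market is a pair $(i,t)$ and has one sales point. Its buyers are the pairs $(u,t)$ with $u\in V_i$. The set $Z$ is given by the balance equations and by $0\le q_{u,t}\le y_u$. Condition (2) states that all buyers nominate optimally. Every $g\ge0$ with $g_{i,t}\le\sum_{u\in V_i}y_u$ for all $(i,t)$ can be cleared.
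- *Nodal pricing.* A market is a period, and $Z$ contains the transportable nominations. For convex $Z$, Condition (2) describes the welfare-maximal dispatch with nodal prices $\pi$. For nonconvex $Z$, clearing prices need not exist; see [10].

Seller $n$ chooses $g^n$ from a set $G_n\subseteq\mathbb R^I_{\ge0}$ and earns $\pi\cdot g^n-C_n(g^n)$, where $\pi$ is the clearing price for $g=\sum_ng^n$. A deviation to sales that cannot be cleared earns no revenue. We assume that

$$
sg^n\in G_n\quad\text{and}\quad C_n(sg^n)\le sC_n(g^n)\qquad\text{for all }g^n\in G_n,\ s\in[0,1]. \tag{3}
$$

This holds for convex $G_n\ni0$ and convex $C_n$ with $C_n(0)=0$, and hence in Sect. 2.2.

We use two assumptions on demand. The first is in force throughout. The second is the special case considered in [11].

**Assumption 2.1** Each $P_j$ is continuously differentiable on $[0,\infty)$. There are constants $b_j>0$ and $\rho\ge1$ with $b_j\le-P_j'\le\rho b_j$.

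**Assumption 2.2** We have $P_j(q_j)=a_m-b_jq_j$ for all $m\in M$ and $j\in J_m$.

Our bounds need only a small part of the equilibrium conditions.

**Definition 2.3** An *outcome* is a random profile $(g^1,\dots,g^N)$ together with a random clearing $(q,\pi)$ of its sum $g$, such that all revenues and costs are integrable. Let $\Pi_n$ be the expected profit of seller $n$. The outcome is *stable* if, for every $n$ and for a sequence of numbers $\delta\downarrow0$, there is a random clearing $(q',\pi')$ of $g-\delta g^n$ with

$$
\mathbb E\big[(1-\delta)\,\pi'\cdot g^n-C_n((1-\delta)g^n)\big]\le\Pi_n .
$$

Every pure, mixed, or correlated Cournot equilibrium is stable if its sales and their small proportional withholdings can be cleared almost surely. We only consider equilibria whose sales can be cleared almost surely. In the entry-exit system, the condition on withholdings is then automatic. The optimum of a price-setting monopolist in that system is stable as well.

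For an outcome, we write $p:=P(q)$ and define the volume, the consumer surplus, and the congestion rent by

$$
Q:=\mathbb E\sum_jq_j,\qquad
S:=\mathbb E\sum_j\Big(\int_0^{q_j}P_j(s)\,\mathrm ds-p_jq_j\Big),\qquad
R:=\mathbb E[p\cdot q-\pi\cdot g]. \tag{4}
$$

With $\Pi:=\sum_n\Pi_n$, the gains from trade before network costs are $W:=S+R+\Pi$.

## 3 Bounds on the congestion rent

We first derive an inequality for general demand. We then show that, under Assumption 2.2, it is the only restriction on divisions of the surplus with positive rent.

### 3.1 The rent inequality

Let $r\in\mathbb R^M$ be a vector of reference prices. We assign $r_m$ to all sales points and buyers of market $m$, so that $r\cdot g=r\cdot q$ holds on $Z$. The dispersion of the marginal values around $r$ is

$$
D(r):=\mathbb E\sum_j\frac{(r_j-p_j)^2}{|P_j'(q_j)|}.
$$

**Theorem 3.1** *In every stable outcome, all $n\in[N]$ and $r\in\mathbb R^M$ satisfy $\Pi_n\ge0$ and*

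$$
\big|\mathbb E[(r-\pi)\cdot g^n]\big|\le\sqrt{\Pi_n\,D(r)}. \tag{5}
$$

*Consequently, with $H:=\big(\sum_n\sqrt{\Pi_n}\big)^2\le N\Pi$, we have*

$$
\big(R+\mathbb E[(r-p)\cdot q]\big)^2\le H\,D(r). \tag{6}
$$

*Proof* Fix $n$, and take $\delta\in(0,1)$ and $(q',\pi')$ from Definition 2.3. By (3), the expected profit after withholding is at least $(1-\delta)\big(\Pi_n+\mathbb E[(\pi'-\pi)\cdot g^n]\big)$. Stability therefore gives

$$
\mathbb E[(\pi'-\pi)\cdot g^n]\le\frac{\delta\,\Pi_n}{1-\delta}. \tag{7}
$$

Put $d:=(q-q')/\delta$ and

$$
\sigma_j:=\int_0^1|P_j'(q_j-s\delta d_j)|\,\mathrm ds\in[b_j,\rho b_j].
$$

Then $P_j(q_j')=p_j+\delta\sigma_jd_j$. We apply (2) to each of the two clearings, using the other one as the test point. This yields $\pi\cdot g^n\le p\cdot d$ and $P(q')\cdot d\le\pi'\cdot g^n$, that is,

$$
\pi\cdot g^n\ \le\ p\cdot d\ \le\ p\cdot d+\delta\sum_j\sigma_jd_j^2\ \le\ \pi'\cdot g^n. \tag{8}
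$$

From (7) and (8), we obtain $\Pi_n\ge0$ and

$$
0\le\mathbb E[p\cdot d-\pi\cdot g^n]\le\frac{\delta\,\Pi_n}{1-\delta},
\qquad
\mathbb E\sum_j\sigma_jd_j^2\le\frac{\Pi_n}{1-\delta}.
$$

The balance equations give $r\cdot d=r\cdot g^n$. Hence $(r-\pi)\cdot g^n=(r-p)\cdot d+(p\cdot d-\pi\cdot g^n)$, and the Cauchy–Schwarz inequality shows that

$$
\big|\mathbb E[(r-\pi)\cdot g^n]\big|
\le\Big(\frac{\Pi_n}{1-\delta}\;\mathbb E\sum_j\frac{(r_j-p_j)^2}{\sigma_j}\Big)^{1/2}+\frac{\delta\,\Pi_n}{1-\delta}.
$$

Now let $\delta\downarrow0$. The second moments of $d$ stay bounded, so $q'\to q$ in probability. Since $Z$ is bounded and $P_j'$ is continuous, $\sigma_j\to|P_j'(q_j)|$ in probability. Bounded convergence gives (5).

Finally, $\mathbb E[(r-\pi)\cdot g]=R+\mathbb E[(r-p)\cdot q]$. Summing (5) over $n$ thus proves (6). ∎

Suppose that an outcome is deterministic and that all buyers of each market have the same marginal value. Choosing $r=p$ in (6) gives $R=0$, however congested the network is and however many sellers there are. This is the effect observed in [19]. A positive rent requires unequal marginal values, and (6) states how unequal they have to be.

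### 3.2 Characterization of all divisions of the surplus

Let $\beta:=\sum_j1/b_j$ denote the total size of demand.

**Theorem 3.2** *Let $\beta,Q,S,R>0$ and $\Pi_1,\dots,\Pi_N\ge0$ be given, and put $\Delta:=2S-Q^2/\beta$. The following statements are equivalent.*

*(a) These values arise in a stable outcome of some instance of Sect. 2.3 that satisfies Assumption 2.2.*

*(b) We have $\Delta>0$ and*

$$
\Big(\sum_{n=1}^N\sqrt{\Pi_n}\Big)^2\ \ge\ \frac{Q^2}{\beta}+\frac{(R+\Delta)^2}{\Delta}. \tag{9}
$$

*(c) These values arise in a pure Cournot equilibrium of an entry-exit market that satisfies Assumption 2.2 and has one period, one price group, two exits, and constant unit costs.*

*Proof* The left-hand side of (9) is $H$. We denote its right-hand side by $\Lambda$. Clearly, (c) implies (a).

(a) ⇒ (b). Assumption 2.2 gives $2S=\mathbb E\sum_jb_jq_j^2$. For $\eta\in\mathbb R$, choose $r_m=a_m-Q/\beta+\eta$. Then $r_j-p_j=b_jq_j-Q/\beta+\eta$, so that

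$$
\mathbb E[(r-p)\cdot q]=\Delta+\eta Q,\qquad D(r)=\Delta+\beta\eta^2 .
$$

Inequality (6) becomes

$$
(R+\Delta+\eta Q)^2\le H(\Delta+\beta\eta^2). \tag{10}
$$

For $\eta=0$, we see that $\Delta=D(r)\ge0$, and (10) excludes $\Delta=0$ because $R>0$. For

$$
\eta:=\frac{Q\Delta}{\beta(R+\Delta)},
$$

we have $R+\Delta+\eta Q=\Lambda\Delta/(R+\Delta)$ and $\Delta+\beta\eta^2=\Lambda\Delta^2/(R+\Delta)^2$. Thus (10) reduces to $\Lambda\le H$.

(b) ⇒ (c). Keep this value of $\eta$ and put $\zeta:=(R+\Delta)/Q$, so that $\beta\eta\zeta=\Delta$. Define

$$
\beta_1:=\frac{\beta\eta}{\eta+\zeta},\qquad
\beta_2:=\frac{\beta\zeta}{\eta+\zeta},\qquad
x_1:=\frac Q\beta+\zeta,\qquad
x_2:=\frac Q\beta-\eta .
$$

Since $R>0$, we have $0<x_2<x_1$. Direct calculation gives

$$
\beta_1x_1+\beta_2x_2=Q,\qquad
\beta_1x_1^2+\beta_2x_2^2=2S,\qquad
x_1Q-2S=R,\qquad
\frac{Q^2}{\beta_1}=\Lambda .
$$

Exit $j\in\{1,2\}$ receives the inverse demand $a-q_j/\beta_j$ and the capacity $y_j:=\beta_jx_j$. Total sales $G\in[0,y_1+y_2]$ are cleared at the price

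$$
\bar P(G):=a-\max\Big\{\frac G\beta,\ \frac{G-y_2}{\beta_1}\Big\}. \tag{11}
$$

For $G=Q$, the price is $\pi=a-x_1$ and $q_j=y_j$. By the identities above, the consumer surplus is $S$ and the rent is $R$.

Seller $n$ sells $g^n:=Q\sqrt{\Pi_n/H}$ and has the unit cost $c_n:=\pi-Hg^n/Q^2$. We choose $a$ so large that all costs are positive. The profit of seller $n$ is then $\Pi_n$. Larger sales cannot be cleared. By (11), reducing the sales by $z\in[0,g^n]$ yields a profit of at most

$$
(g^n-z)\Big(\frac{Hg^n}{Q^2}+\frac{\Lambda z}{Q^2}\Big)\le\frac H{Q^2}\big((g^n)^2-z^2\big)\le\Pi_n. \tag{12}
$$

Hence the profile is a Cournot equilibrium. ∎

If (9) holds with equality, then (12) also holds for $z<0$. In this case, the capacity of exit 1 can be raised arbitrarily without affecting the equilibrium. If all $\Pi_n$ are equal, the constructed sellers are identical, and their unit cost $c$ satisfies

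$$
(a-c)\,Q=2S+R+\Pi. \tag{13}
$$

**Corollary 3.3** *Suppose Assumption 2.2 holds. Then every stable outcome satisfies*

$$
R\le\Big(1-\sqrt{\frac2{N+2}}\Big)W .
$$

*For every $N$, the constant is best possible, even for pure equilibria with identical sellers and two exits.*

*Proof* Let $\lambda:=\sqrt{(N+2)/2}$, so that $2N=4(\lambda+1)(\lambda-1)$. With $r_m=a_m$, Inequality (6) gives

$$
R+2S\le\sqrt{2NS\Pi}\le(\lambda+1)S+(\lambda-1)\Pi .
$$

Hence $R\le(\lambda-1)(S+\Pi)=(\lambda-1)(W-R)$, which is the claim.

For sharpness, take $\beta=1$, $S=\lambda-1$, $R=2\lambda(\lambda-1)$, and a small $Q>0$. Choose equal profits such that (9) holds with equality. These values are attained by Theorem 3.2. As $Q\to0$, we get $\Pi\to(R+2S)^2/(2NS)=\lambda+1$ and therefore $R/W\to1-1/\lambda$. ∎

**Remark 3.4** The corollary fails without common intercepts. Take $N\ge2$ sellers with unit cost $c$. Let $P_1(q)=c+1-\varepsilon q$ with $y_1=1$, and let $P_2(q)=c+\varepsilon(3+4/N-q)$ with large $y_2$. For small $\varepsilon$, the price at total sales $G\ge1$ is $c+\varepsilon(4+4/N-G)$. It is thus an equilibrium that every firm sells $4/N$. As $\varepsilon\to0$, we have $R\to1$ and $S+\Pi\to0$.

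## 4 Consequences for the four-level model

We now return to the model of Sects. 2.1 and 2.2.

### 4.1 Revenue from exit tariffs

If a buyer nominates optimally, then $p_{u,t}>\pi_{i,t}$ implies $q_{u,t}=y_u$, and $p_{u,t}<\pi_{i,t}$ implies $q_{u,t}=0$. Hence $R=\sum_{u\in V_-}\omega_uy_u$, where

$$
\omega_u:=\mathbb E\sum_{t\in T}(p_{u,t}-\pi_{i,t})_+,\qquad u\in V_i .
$$

**Lemma 4.1** *Let exit $u$ nominate optimally at given prices.*

*(a) If its booking $y_u>0$ is optimal, then $f_u\le\omega_u$.*

*(b) If $y_u=K_u$ and $f_u\le\omega_u$, then its booking is optimal.*

*Proof* (a) Multiply the booking and all nominations by $s\le1$. The derivative of the expected surplus at $s=1$ is $(\omega_u-f_u)y_u$, and it must be nonnegative.

(b) By concavity, switching to $y'_u\le y_u$ with nominations $q'_{u,t}\in[0,y_u']$ gains at most

$$
\mathbb E\sum_t(p_{u,t}-\pi_{i,t})(q'_{u,t}-q_{u,t})-f_u(y_u'-y_u)\le(\omega_u-f_u)(y'_u-y_u)\le0. \qquad ∎
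$$

**Theorem 4.2** *In every equilibrium of levels (ii) and (iii), the revenue from exit tariffs is at most $R$. Under Assumption 2.2, it is therefore at most $\big(1-\sqrt{2/(N+2)}\big)W$. Conversely, each two-exit outcome constructed in Theorem 3.2 arises in such an equilibrium with zero entry tariffs and exit revenue $R$.*

*Proof* The bounds follow from Lemma 4.1(a) and Corollary 3.3.

For the converse, set $K_j=y_j$ at both exits, $f_1=0$, and $f_2=x_1-x_2$. The exit revenue is $R$, and the exit bookings are optimal by Lemma 4.1(b). Give seller $n$ one entry with technical capacity $g^n$, which it books in full.

A seller can only deviate by booking less. We claim that it is then an equilibrium of level (iii) that all sellers use their entire bookings. At these sales, the price is at least $\pi$. The margin of each seller $n$ is thus at least $Hg^n/Q^2\ge g^n/\beta_1$. Withholding $z$ units raises the price by at most $z/\beta_1$ on at most $g^n$ units, so it does not pay. This proves the claim. The deviating seller now earns what it would earn by withholding alone, and this is at most $\Pi_n$ by (12). ∎

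Under Assumption 2.2, the entries must therefore pay for every part of the network cost that exceeds $\big(1-\sqrt{2/(N+2)}\big)W$. This holds for all technical capacities, price groups, and models of gas physics.

### 4.2 Positive tariffs at all exits

The construction above exempts one exit from the tariff. If the demands move proportionally, such an exemption is unavoidable. For a price group $V_i$, define

$$
\gamma_i:=\max\Big\{\frac{b_{v,t}\,b_{u,s}}{b_{u,t}\,b_{v,s}}:\ u,v\in V_i,\ s,t\in T\Big\}\ge1 .
$$

**Theorem 4.3** *Suppose Assumption 2.2 holds. Consider an equilibrium of levels (ii) and (iii) in which some exit of $V_i$ books a positive capacity. Then there is an exit $u\in V_i$ with*

$$
f_u\le\Big(1-\frac1{\gamma_i}\Big)\,\mathbb E\sum_{t\in T}(a_{i,t}-\pi_{i,t})_+ .
$$

*In particular, if the slopes do not depend on time and all exit tariffs are positive, then no gas is traded in any equilibrium, for any $N$.*

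*Proof* Let $\theta_{v,t}:=b_{v,t}y_v$ and $\underline p_t:=a_{i,t}-\max_{v\in V_i}\theta_{v,t}$. If the sales in market $(i,t)$ are below $\sum_{v\in V_i}y_v$, then some exit is not at capacity, and every clearing price is at least $\underline p_t$.

We show that $\pi_{i,t}\ge\underline p_t$ holds almost surely. If $g_{i,t}=0$, this follows from the preceding observation. If $g^n_{i,t}>0$, the same observation gives $\pi'_{i,t}\ge\underline p_t$ after any withholding by seller $n$. Since $Z$ is a product over the markets, (8) holds in each market separately. Thus all terms of $(\pi'-\pi)\cdot g^n$ are nonnegative, and (7) yields

$$
\mathbb E\big[(\underline p_t-\pi_{i,t})_+\,g^n_{i,t}\big]\le\frac{\delta\,\Pi_n}{1-\delta}.
$$

Letting $\delta\downarrow0$ proves the assertion.

Now fix a period $s$ and let $u\in V_i$ maximize $\theta_{u,s}$. Then $y_u>0$, and $\theta_{v,t}\le\gamma_i\theta_{u,t}$ for all $v\in V_i$ and $t\in T$. Hence $a_{i,t}-\pi_{i,t}\le\gamma_i\theta_{u,t}$. Whenever $p_{u,t}>\pi_{i,t}$, exit $u$ is at capacity, and so

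$$
p_{u,t}-\pi_{i,t}=a_{i,t}-\pi_{i,t}-\theta_{u,t}\le(1-1/\gamma_i)(a_{i,t}-\pi_{i,t}).
$$

Lemma 4.1(a) gives the bound. For time-independent slopes, we have $\gamma_i=1$. ∎

### 4.3 Single-level optimization problem

Let $N=1$, suppose that Assumption 2.2 holds, and consider deterministic equilibria. As in [11], the TSO selects among them. If the exit bookings equal $K_u$, the seller faces the problem studied in [11], because the exit tariffs are sunk. We use the following result [11, Lemma 3.2]. After replacing $\pi_{i,t}$ by $\min\{\pi_{i,t},a_{i,t}\}$, the seller's optimal decisions and the induced withdrawals are exactly the solutions of the concave quadratic problem

$$
\begin{aligned}
\max_{y,h,q,\pi}\quad&\sum_{t}\sum_i\sum_{u\in V_i}\Big(P_{u,t}(q_{u,t})q_{u,t}-\big(P_{u,t}(q_{u,t})-\pi_{i,t}\big)K_u\Big)-\sum_{u\in V_+}\Big(f_uy_u+\sum_tc_uh_{u,t}\Big)\\
\text{s.t.}\quad&0\le h_{u,t}\le y_u\le K_u,\qquad u\in V_+,\ t\in T,\\
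&0\le q_{u,t}\le K_u,\quad\pi_{i,t}\le P_{u,t}(q_{u,t}),\qquad u\in V_i,\ \text{all }i,\ t\in T,\\
&\sum_{u\in V_+}h_{u,t}=\sum_{u\in V_-}q_{u,t},\qquad t\in T.
\end{aligned} \tag{14}
$$

The result is stated there for positive exit capacities. Exits with $K_u=0$ can be deleted from both problems.

**Theorem 4.4** *Under these assumptions, the four-level model with entry and exit tariffs has the same feasible nominations and the same optimal value as*

$$
\begin{aligned}
\max\quad&\sum_t\Big(\sum_{u\in V_-}\int_0^{q_{u,t}}P_{u,t}(s)\,\mathrm ds-\sum_{u\in V_+}c_uh_{u,t}\Big)-\Phi(h,q)\\
\text{s.t.}\quad&K\ge0,\quad f\ge0,\quad(h,q)\in\mathcal F,\\
&(y,h,q,\pi)\text{ satisfies the KKT conditions of (14)},\\
&f_u\le\sum_t\big(P_{u,t}(q_{u,t})-\pi_{i,t}\big),\qquad u\in V_i,\ \text{all }i,\\
&\sum_{u\in V_+}f_uy_u+\sum_{u\in V_-}f_uK_u=\Phi(h,q).
\end{aligned} \tag{15}
$$

*Proof* The KKT conditions are necessary and sufficient for (14).

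Take a feasible point of the four-level model. At each exit, replace $K_u$ by $y_u$, and set $f_u=0$ if $y_u=0$. Truncate the prices at $a_{i,t}$. This changes neither the nominations, nor the revenue, nor the numbers $\omega_u$. The seller's decisions now solve (14). In particular, $p_{u,t}\ge\pi_{i,t}$, so Lemma 4.1(a) gives the constraint on $f_u$.

Conversely, take a feasible point of (15) and let every exit book $K_u$. By the cited result, the seller acts optimally and the buyers nominate optimally. Their bookings are optimal by Lemma 4.1(b). ∎

Compared with the reformulation in [11], exit tariffs thus require one linear inequality and one revenue term per exit. No further complementarity conditions are needed.

## 5 The welfare loss of self-financing networks

We use the general setting of Sect. 2.3. All sellers have the unit cost $c>0$, and the network costs $k>0$ per unit transported. Put $p^*:=c+k$ and assume that $P_j(0)>p^*$ for all $j$. The first best is given by $P_j(q_j^*)=p^*$. Let $W^*$ be its welfare net of network costs. An outcome is *self-financing* if $R\ge kQ$, and its welfare loss is

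$$
L:=W^*-(W-kQ)=\mathbb E\sum_j\int_{q_j}^{q_j^*}\big(P_j(s)-p^*\big)\,\mathrm ds .
$$

We give the designer a lot of freedom. It may choose the sales points, the sets $G_n$ and $Z$, and the clearings. It may also repeatedly split a buyer into two classes with inverse demands $P_j(\cdot/\varepsilon)$ and $P_j(\cdot/(1-\varepsilon))$, where $\varepsilon\in(0,1)$. Let $L_N$ be the infimum of $L$ over all such designs and all their self-financing stable outcomes. With price-taking sellers, the capacities $y_j=q_j^*$ and the price $c$ would be self-financing and would have no loss.

### 5.1 General demand

**Theorem 5.1** *For fixed demand and costs, $L_N=\Theta(N^{-2/3})$. The upper bound is attained by pure Cournot equilibria with one price per market and one capacity per class of buyers. If the sellers are instead charged $k$ per unit, there is a pure Cournot equilibrium with loss $O(N^{-2})$.*

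*Proof* *Lower bound.* The numbers $\beta=\sum_j1/b_j$, $Q^*:=\sum_jq_j^*$, $\Gamma:=\sum_jb_j(q_j^*)^2$, and $\rho$ do not change if buyers are split. Consider a self-financing stable outcome and put $e_j:=p_j-p^*$. Since $|P_j'|\le\rho b_j$, the $j$th integral in $L$ is at least $e_j^2/(2\rho b_j)$. With $r\equiv p^*$, we get

$$
D(r)\le\mathbb E\sum_j\frac{e_j^2}{b_j}\le2\rho L .
$$

We have $|q_j-q_j^*|\le|e_j|/b_j$ and $e_j(q_j-q_j^*)\le0$. Using $R\ge kQ$ and the Cauchy–Schwarz inequality, we obtain

$$
|Q-Q^*|\le\sqrt{2\rho\beta L},\qquad
\Pi=\mathbb E[p\cdot q]-R-cQ\le\mathbb E[e\cdot q]\le\mathbb E[e\cdot q^*]\le\sqrt{2\rho\Gamma L}.
$$

Moreover, $\mathbb E[(r-\pi)\cdot g]=kQ-\Pi$. Theorem 3.1 thus gives $kQ-\Pi\le\sqrt{N\Pi D(r)}$, and therefore

$$
kQ^*\le\big(k\sqrt\beta+\sqrt\Gamma\big)\sqrt{2\rho L}+\sqrt N\,\Gamma^{1/4}(2\rho L)^{3/4}.
$$

The left-hand side is a positive constant. If $L\le\alpha N^{-2/3}$, the right-hand side is $O(\alpha^{1/2}+\alpha^{3/4})$, uniformly in $N$. Hence $\alpha$ is bounded away from zero.

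*Upper bound.* We treat each market separately and let $N$ be large. Let $X(\pi)$ be the unconstrained total demand at the price $\pi\in[0,\bar a]$, where $\bar a:=\max_jP_j(0)$. It decreases at a rate of at least $\sigma:=\min_j1/(\rho b_j)$. Put

$$
\varepsilon:=N^{-2/3},\qquad\mu:=\frac{X(c)}{N\varepsilon\sigma}=\Theta(N^{-1/3}).
$$

Split off a share $\varepsilon$ of each buyer, and give it a capacity equal to its demand at price zero. Cap the remaining share at its demand at the price $p^*+2\mu$. Total demand is then

$$
\varepsilon X(\pi)+(1-\varepsilon)X(\max\{\pi,p^*+2\mu\}).
$$

Its inverse $\bar P$ decreases from $\bar a$ to $0$ and has Lipschitz constant $1/(\varepsilon\sigma)$.

Let $G$ maximize $G^N(\bar P(G)-c)$. The maximum is positive, so $G$ is an interior point. By the inequality of arithmetic and geometric means, the profile $g^n=G/N$ maximizes

$$
\Big(\prod_ng^n\Big)\Big(\bar P\Big(\sum_ng^n\Big)-c\Big).
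$$

For fixed positive sales of its rivals, this function is a positive multiple of a seller's profit. The profile is therefore a Cournot equilibrium; this is the ordinal potential argument of [18]. Comparing $G$ with slightly larger values shows that $\pi:=\bar P(G)$ satisfies

$$
0<\pi-c\le\frac{G}{N\varepsilon\sigma}\le\mu .
$$

The capped classes consume $Y:=(1-\varepsilon)X(p^*+2\mu)$, which tends to $X(p^*)>0$. Since $\varepsilon=o(\mu)$, we have for large $N$ that

$$
R=(p^*+2\mu-\pi)Y\ge kY+\mu Y\ge kY+k\varepsilon X(c)\ge kG .
$$

The outcome is thus self-financing. The unconstrained classes contribute $O(\varepsilon)$ to the loss, and the capped classes contribute $O(\mu^2)$. Both terms are $O(N^{-2/3})$.

*Charging the sellers.* Apply the same equilibrium construction with $\varepsilon=1$ and with $c$ replaced by $p^*$. The price is $p^*+O(1/N)$, so the loss is $O(N^{-2})$. ∎

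### 5.2 Linear demand

Now let there be one market that satisfies Assumption 2.2 with intercept $a$. We write

$$
\kappa:=\frac k{a-c-k},\qquad\nu:=\frac{\kappa^2}{N+1}.
$$

**Theorem 5.2** *In this setting, the following is true.*

*(a) A self-financing stable outcome with $Q>0$ exists for some design if and only if $N>4\kappa(1+\kappa)$.*

*(b) In this case, $L_N/W^*\ge3(\nu/2)^{2/3}-\nu$. For fixed $\kappa$ and $N\to\infty$,*

$$
\frac{L_N}{W^*}=3\Big(\frac{\kappa^2}{2N}\Big)^{2/3}+O\Big(\frac1N\Big).
$$

*(c) Existence in (a) and the upper bound in (b) are achieved by equilibria of levels (ii) and (iii) with two exits, in which exit tariffs recover exactly $kQ$. With an entry tariff $k$ and no exit tariff, there is an equilibrium that recovers $kQ$ and has the relative loss $(N+1)^{-2}$.*

*Proof* We choose units such that $\beta=a-c-k=1$. Then $k=\kappa$, $W^*=1/2$, and $W=(1+\kappa)Q-S$. Using $2S=Q^2+\Delta$, we find

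$$
\frac L{W^*}=(1-Q)^2+\Delta,\qquad\Pi=(1+\kappa)Q-Q^2-\Delta-R .
$$

Let $Q>0$ and $R\ge\kappa Q$. Theorem 3.2 gives $\Delta>0$ and

$$
N(Q-Q^2-\Delta)\ge N\Pi\ge Q^2+\frac{(\kappa Q+\Delta)^2}\Delta .
$$

With $w:=\Delta/Q$, the inequality between the outer terms is equivalent to

$$
Q\le\hat Q(w):=\frac{N-2\kappa-\kappa^2/w}{N+1}-w. \tag{16}
$$

Conversely, let $w>0$ and $Q=\hat Q(w)>0$. Put $\Delta=wQ$, $R=\kappa Q$, and $\Pi_n=(Q-Q^2-\Delta)/N$. Then $N\Pi$ equals the right-hand side of (9), so the profits are positive and (9) holds with equality. The construction in Theorem 3.2 yields identical sellers, and (13) shows that $a-c=1+\kappa$, as required. By Theorem 4.2, this outcome arises in an equilibrium of levels (ii) and (iii) with exit revenue $\kappa Q$.

(a) The maximum of $\hat Q$ over $w>0$ is $\big(N-2\kappa-2\kappa\sqrt{N+1}\big)/(N+1)$. It is positive if and only if $1+2\kappa<\sqrt{N+1}$, which is the stated condition.

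(b) A self-financing outcome with trade has net welfare at least $S>0$, so we may ignore outcomes without trade. Put $z:=1-Q$. By (16), we have $\nu/w<z<1$. Hence

$$
\frac L{W^*}=z^2+w(1-z)\ge z^2+\frac\nu z-\nu\ge3\Big(\frac\nu2\Big)^{2/3}-\nu .
$$

For the upper bound, let $z_0:=(\nu/2)^{1/3}$ and $w:=2z_0^2$. Then

$$
1-\hat Q(w)=z_0+2z_0^2+\frac{1+2\kappa}{N+1}.
$$

Thus $\hat Q(w)>0$ for large $N$, and the corresponding outcome has $L/W^*\le3z_0^2+O(1/N)$.

(c) The first statement was shown above. For the second, take one exit with ample capacity. Give every seller an entry with tariff $k$ and technical capacity $1/(N+1)$, which is its Cournot quantity at the unit cost $c+k$. As in the proof of Theorem 4.2, all sellers still use their entire bookings after one of them has booked less. Such a deviation is therefore a deviation in the Cournot game with cost $c+k$, and it does not pay. We obtain $Q=N/(N+1)$ and $\Delta=0$. ∎

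### 5.3 Economic interpretation

The designs in Theorems 5.1 and 5.2 leave a small class of buyers uncharged and unconstrained. These buyers absorb any withholding and keep the sellers' price down, while all other buyers pay for the network. A class of size $\varepsilon$ causes a misallocation of order $\varepsilon$ and leaves a markup of order $1/(N\varepsilon)$. The loss from a markup is quadratic, which leads to the exponent $2/3$. The lower bound shows that no other choice of $Z$ improves on this trade-off.

The difference between the two ways of financing is large. Let $\kappa=1$, so that transport costs half of the margin $a-c$. With an entry tariff, nine sellers reduce the welfare loss to 1%. If the network is financed by its rent, nine sellers are needed for any trade at all. By Theorem 5.2(b), a loss of 1% then requires at least 2400 sellers. Table 1 gives further values.

**Table 1** Sharp limits for linear demand with common intercepts

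| Number of sellers $N$ | 1 | 2 | 3 | 6 | 16 | 198 |
|---|---|---|---|---|---|---|
| Supremum of $R/W$ (Corollary 3.3) | 0.184 | 0.293 | 0.368 | 0.500 | 0.667 | 0.900 |
| Supremum of $k/(a-c)$ that permits self-financed trade (Theorem 5.2) | 0.172 | 0.268 | 0.333 | 0.451 | 0.610 | 0.868 |

## 6 Conclusion

Sellers who anticipate congestion limit what a network can earn from scarcity. For linear demand with common intercepts, we have determined this limit exactly, and an entry-exit market with two exits already produces every attainable division of the surplus with positive rent. With constant unit costs, financing the network from its rent slows the convergence to efficiency from $N^{-2}$ to $N^{-2/3}$. The split between entry and exit tariffs can thus decide whether there is any trade. This also gives an economic reason for charging the seller, which is assumed in [11] for tractability.

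The results rely on quantity competition among sellers who hold no claim on the rent, and on price-taking buyers. The exit tariffs considered here are capacity charges paid before trade takes place. Charges per unit consumed and bookings made after prices are known are not covered. It remains open how the limits change if sellers own transmission rights or bid supply functions.

## References

1. Anderson, S.P., Renault, R.: Efficiency and surplus bounds in Cournot competition. J. Econ. Theory 113(2), 253–264 (2003)
2. Bergemann, D., Brooks, B., Morris, S.: The limits of price discrimination. Am. Econ. Rev. 105(3), 921–957 (2015)
3. Borenstein, S., Bushnell, J., Stoft, S.: The competitive effects of transmission capacity in a deregulated electricity industry. RAND J. Econ. 31(2), 294–325 (2000)
4. Böttger, T., Grimm, V., Kleinert, T., Schmidt, M.: The cost of decoupling trade and transport in the European entry-exit gas market with linear physics modeling. Eur. J. Oper. Res. 297(3), 1095–1111 (2022)
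5. Cai, D., Bose, S., Wierman, A.: On the role of a market maker in networked Cournot competition. Math. Oper. Res. 44(3), 1122–1144 (2019)
6. Como, G., Fagnani, F., Massai, L., Vanelli, M.: Equilibria in network constrained markets with system operator. arXiv:2501.00191 (2025)
7. Condorelli, D., Szentes, B.: Surplus sharing in Cournot oligopoly. Theor. Econ. 17(3), 955–975 (2022)
8. Diamond, P.A.: A model of price adjustment. J. Econ. Theory 3(2), 156–168 (1971)
9. Downward, A., Zakeri, G., Philpott, A.B.: On Cournot equilibria in electricity transmission networks. Oper. Res. 58(4), 1194–1209 (2010)
10. Grimm, V., Grübel, J., Schewe, L., Schmidt, M., Zöttl, G.: Nonconvex equilibrium models for gas market analysis: failure of standard techniques and alternative modeling approaches. Eur. J. Oper. Res. 273(3), 1097–1108 (2019)
11. Grimm, V., Grübel, J., Schmidt, M., Schwartz, A., Wiertz, A.-K., Zöttl, G.: On a tractable single-level reformulation of a multilevel model of the European entry-exit gas market with market power. J. Global Optim. 91(4), 953–985 (2025)
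12. Grimm, V., Nowak, D., Schewe, L., Schmidt, M., Schwartz, A., Zöttl, G.: A tractable multi-leader multi-follower peak-load-pricing model with strategic interaction. Math. Program. 195, 605–647 (2022)
13. Grimm, V., Schewe, L., Schmidt, M., Zöttl, G.: A multilevel model of the European entry-exit gas market. Math. Methods Oper. Res. 89, 223–255 (2019)
14. Joskow, P.L., Tirole, J.: Transmission rights and market power on electric power networks. RAND J. Econ. 31(3), 450–487 (2000)
15. Joskow, P.L., Tirole, J.: Merchant transmission investment. J. Ind. Econ. 53(2), 233–264 (2005)
16. Misra, S., Vuffray, M., Zlotnik, A., Rudkevich, A.M.: General revenue adequacy conditions for energy transport networks. arXiv:2605.21620 (2026)
17. Mohring, H., Harwitz, M.: Highway Benefits: An Analytical Framework. Northwestern University Press, Evanston (1962)
18. Monderer, D., Shapley, L.S.: Potential games. Games Econ. Behav. 14(1), 124–143 (1996)
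19. Oren, S.S.: Economic inefficiency of passive transmission rights in congested electricity systems with competitive generation. Energy J. 18(1), 63–83 (1997)
20. Stiglitz, J.E.: Equilibrium in product markets with imperfect information. Am. Econ. Rev. 69(2), 339–345 (1979)
21. Stoft, S.: Financial transmission rights meet Cournot: how TCCs curb market power. Energy J. 20(1), 1–23 (1999)
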